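# Distributed Estimation of Sparse Inverse Covariances Without a Common Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that observe different variables can cooperate to learn a Gaussian graphical model from streaming data. However, they rely on a common clock to know which samples belong together. In this paper, we ask whether this clock is necessary and how many samples it saves. We let each agent miss each sample with probability $q$ without noticing. We propose distributed estimators that align the streams using the data alone and restore the almost sure rate $t^{-1/2+o(1)}$. We show that recovering a well-conditioned graph on $p$ variables with edge strength $\kappa$ takes $\Theta\big((\kappa^{-2}+q\kappa^{-4})\log p\big)$ samples. For weak edges, we find the exact constant through the stochastic heat equation. With one variable per agent and bounded degree, the threshold as $\kappa\to0$ and then $p\to\infty$ is $384\cos^3(2\pi/9)\,q(1-q)^{-4}\kappa^{-4}\log p$.

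## I. INTRODUCTION

Many monitoring tasks require a group of agents, each measuring a few variables, to learn how all of the variables depend on one another. For Gaussian variables, this means finding the nonzero entries of the inverse covariance matrix. Yao and Sundaram [1] gave a peer-to-peer online algorithm for this task, called DGAMA, which converges almost surely at the rate $t^{-1/2+\Delta}$ for every $\Delta>0$. Their Assumption 2 provides a synchronized clock, which tells the agents which samples to multiply. A sensor that loses one sample without noticing violates this assumption from then on.

With a common clock, order $\kappa^{-2}\log p$ samples are necessary and sufficient to recover a well-conditioned graph with edge strength $\kappa$ [2], [3]. Methods for incomplete data assume that the positions of the missing values are known [4], [5]. Correlation between samples matched by an unknown permutation has also been studied [6], [7], but that model discards their order. Sums over blocks are used to align strings with deletions in [8].

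The closest rigorous work is that of Arias-Castro, Candès, Helgason and Zeitouni [9]. Using a sum over a fixed strip and a second moment bound, they show that a random walk of length $t$ planted in independent Gaussian noise becomes detectable at signal strength of order $t^{-1/4}$. Our fourth power has the same origin. In physics, sequence alignment and the tracking of random walks have been linked to directed polymers and the Kardar–Parisi–Zhang equation [10]–[12]. Polymers in independent noise converge to the stochastic heat equation [13]. However, to our knowledge, neither the optimal estimation rate nor a sharp recovery threshold is known for misaligned data streams. Here the noise consists of dependent products of samples, and a union bound for a fixed strip would cost an extra factor of $\log p$ in the number of samples.

In this paper, we show that the common clock is not necessary. We provide a distributed estimator that restores the asymptotic rate of [1], and another whose finite-time error has the optimal order in $t$, $p$ and $q$. We then determine the sharp threshold for recovering weak edges. The lower bounds hold even for a central processor that receives all of the data.

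## II. PROBLEM FORMULATION

Let $X_1,X_2,\ldots\in\mathbb R^p$ be independent samples from $\mathcal N(0,S^*)$, where $S^*$ is positive definite with unit diagonal. The edge set $\mathcal E$ is the off-diagonal support of $\Omega^*=(S^*)^{-1}$. The *strength* of an edge $(l,m)$ is its absolute partial correlation $|\Omega^*_{lm}|/\sqrt{\Omega^*_{ll}\Omega^*_{mm}}$.

There are $n\ge2$ agents on a connected communication graph. The variables are partitioned into $n$ nonempty sets, and agent $i$ *owns* the $i$-th set. We replace the common clock by the following model.

**Assumption 1.** At each instant, each agent misses the current sample with a known probability $q\in(0,1/2]$. These *slips* are independent of one another and of the data. The agents do not observe them, and the timing of messages carries no information about them.

This describes sensors that write unstamped values to a buffer. Let $\tau_i(s)$ be the instant of the $s$-th sample retained by agent $i$. If $i$ owns variable $l$, the *record* of $l$ is
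$$y_l(s)=X_{\tau_i(s)}(l),\qquad s=1,\ldots,t.$$
Each agent's own data are still independent samples with the correct marginal law.

We keep the joint observability condition of [1].

**Assumption 2.** Every pair of variables has a *leader*, that is, an agent whose closed neighborhood contains the owners of both variables.

**Definition 1.** For a class $\mathcal U$ of models, $t_\delta^*(\mathcal U)$ is the smallest $t$ for which some estimator, given all $p$ records of length $t$, outputs $\mathcal E$ with probability at least $1-\delta$ for every model in $\mathcal U$.

Our objective is to determine $t^*_\delta$ and to attain it while sharing records only between neighbors. We consider two classes:

- $\mathcal U(\kappa,b)$ contains the models whose edges have strength at least $\kappa$ and for which every row of $\Omega^*$ has $\ell_1$ norm at most $b$.
- $\mathcal W(\kappa,N)$ contains the models with at most $N$ edges, all of strength in $[\kappa,2\kappa]$.

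We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms, and $[t]=\{1,\ldots,t\}$.

## III. BACKGROUND

In DGAMA, the leaders of $(l,m)$ compute $\frac1t\sum_{s\le t}y_l(s)y_m(s)$, and the other agents track this value by averaging over their neighborhoods. Each agent feeds its covariance estimate $S_t$ to a dual iteration for the graphical lasso, with iterate $\Gamma_t$ and target $\Gamma^*$. Suppose that the eigenvalues of $\Gamma^*$ and of all iterates lie in a fixed interval $[a,a']\subset(0,\infty)$, and that the step size is a constant in $(0,a^2)$. Then [1, Theorem 1] gives constants $C$ and $\omega<1$ such that
$$\|\Gamma_t-\Gamma^*\|_F\le C\omega^t+C\sum_{s\le t}\omega^{t-s}\|S_s-S^*\|_F. \tag{1}$$
The proof of (1) does not depend on how the matrices $S_s$ are produced.

We use two standard facts about quadratic forms. Let $g\sim\mathcal N(0,\Sigma)$, let $A$ be symmetric, and put $\tilde A=\Sigma^{1/2}A\Sigma^{1/2}$. Then $Q=g^TAg-\mathbb E\,g^TAg$ is a sum of independent centered $\chi^2_1$ variables weighted by the eigenvalues of $\tilde A$. Consequently:

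- **(Q1)** $|Q|\le2\|\tilde A\|_F\sqrt x+2\|\tilde A\|x$ with probability at least $1-2e^{-x}$ [14, Sec. 2.4].
- **(Q2)** If $\|\tilde A\|\to0$ and $2\|\tilde A\|_F^2\to v$, then $Q$ converges in law to $\mathcal N(0,v)$, by Lyapunov's theorem.

Finally, let $\xi$ be white noise on $[0,T]\times\mathbb R$, and let $g_r$ be the $\mathcal N(0,r)$ density. With $r_0=x_0=0$, define
$$Z_T=1+\sum_{j\ge1}\int_{0<r_1<\cdots<r_j<T}\int_{\mathbb R^j}\prod_{i=1}^jg_{r_i-r_{i-1}}(x_i-x_{i-1})\,\xi(dr_i\,dx_i).$$
This variable is positive. It has the law of $Z(T,0)$, where $Z$ solves the stochastic heat equation $\partial_rZ=\frac12\partial_x^2Z+Z\xi$ with $Z(0,\cdot)=1$. Orthogonality of the terms gives
$$\mathbb EZ_T^2=\sum_{j\ge0}\int_{r_i>0,\ r_1+\cdots+r_j\le T}\ \prod_{i=1}^j\frac{dr_i}{\sqrt{4\pi r_i}}. \tag{2}$$
Let $W$ be an independent standard Brownian motion and put $\mu(f)=\int_0^Tf(r,W_r)\,dr$. For bounded $f\in L^2$, integrating the series term by term gives
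$$\mathbb E\big[Z_Te^{\mathrm i\xi(f)}\big]=e^{-\|f\|_2^2/2}\,\mathbb Ee^{\mathrm i\mu(f)}. \tag{3}$$
Thus $Z_T$ is the density of the law of $\xi+\mu$ with respect to that of $\xi$. Ghosal and Lin [15, Corollary 1.4], building on Das and Tsai [16], proved that for every real $\nu>0$,
$$\lim_{T\to\infty}\frac1T\log\mathbb EZ_T^\nu=\psi(\nu):=\frac{\nu^3-\nu}{24}. \tag{4}$$

## IV. COMMUNICATION PROTOCOLS AND DISTRIBUTED ALGORITHMS

Each agent streams its records to its neighbors. All leaders of a pair hold the same two records, so they compute the same estimate. The other agents relay the estimates, and after at most $n-1$ rounds every agent holds the same matrix.

Diagonal entries are set to $1$, and pairs with a common owner use the sample covariance. It remains to treat pairs $l<m$ with different owners. For a set $B$ of index pairs, write
$$C(B)=\sum_{(s,u)\in B\cap[t]^2}y_l(s)y_m(u).$$

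The first algorithm estimates the offset between the two records on short pilot blocks, and estimates the covariance on separate working blocks.

> **Algorithm 1: Pilot estimate of $S^*_{lm}$**
>
> 1. Set $\ell=\lceil\log t\rceil$, $L=\ell^6$, $w=\ell^4$ and $J=\lfloor t/(8L)\rfloor$. Output $0$ if $t=1$ or $J=0$.
> 2. For $0\le j<J$, define the pilot block $P_j=(4jL,(4j+1)L]$ and the working block $P_j'=P_j+2L$.
> 3. For integers $|h|\le t$, let $c_{j,h}=C(\{s\in P_j,\ hw\le u-s<(h+1)w\})$. Let $h_j$ maximize $|c_{j,h}|$.
> 4. If all $|c_{j,h}|\le\ell^{23/4}$, output $0$.
> 5. Otherwise output $C(B)/((1-q)JL)$, where $B=\bigcup_j\{s\in P_j',\ |u-s-h_jw|\le2w\}$.

The second algorithm remains accurate when the correlation is too weak for short pilot blocks. It maximizes over coarse descriptions of the whole offset path. Given an integer $k\ge1$, set $L=\lfloor t/(3k)\rfloor$ and $w=\lceil\sqrt{qL}\,\rceil$.

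**Definition 2.** A *corridor* $\gamma$ consists of multiples $0=v_0\le v_1\le\cdots\le v_{2k}$ of $w$ and positive integers $r_1,\ldots,r_{2k}$ such that
$$|v_j-v_{j-1}-L|\le r_jw\quad\text{for all }j,\qquad\sum_jr_j\le22k.$$
Its $j$-th *band* is $\{((j-1)L+i,\,u):1\le i\le L,\ |u-v_{j-1}-i|\le r_jw\}$. The set $B_\gamma$ is the union of the bands with $j>k$ and $r_j\le\sqrt{L/w}$.

> **Algorithm 2: Corridor estimate of $S^*_{lm}$**
>
> 1. Find a corridor $\gamma$ that maximizes $|C(B_\gamma)|$.
> 2. Output $C(B_\gamma)/((1-q)kL)$.

For a given horizon $t$, Step 1 is a one-pass dynamic program. It stores the largest and smallest partial sums for each of the $O(k^2)$ states $(v_j,r_1+\cdots+r_j)$. It also needs $O(k^2)$ running band sums and a buffer of $O(kw)$ samples.

Given the resulting matrix $\hat S$ and a tolerance $\eta$, each agent computes the columns of $\hat\Omega$ by the linear programs of Cai, Liu and Luo [2]:
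$$\hat\omega_m\in\arg\min\{\|\omega\|_1:\|\hat S\omega-e_m\|_\infty\le b\eta\}. \tag{5}$$

## V. CONVERGENCE ANALYSIS

In this section, we state our results under Assumptions 1 and 2. All proofs are in the Appendix.

### A. Almost Sure Convergence

Any positive slip rate defeats the usual estimate, much as asynchronous trading depresses measured correlations [17]. Algorithm 1 repairs this.

**Theorem 1.** *Fix $S^*$ and $q$, and let $t\to\infty$. Almost surely:*

*(a) In DGAMA, every agent's estimate of $S^*_{lm}$ tends to $0$ whenever $l$ and $m$ have different owners.*

*(b) The matrix $\hat S_t$ obtained from Algorithm 1 satisfies $\|\hat S_t-S^*\|_F=O(t^{-1/2}\log^{5/2}t)$.*

Under the hypotheses of (1), the dual iterates driven by $\hat S_t$ converge at the same rate. Thus the asymptotic rate of [1] can be attained without a common clock.

### B. Finite-Time Error Bounds

Theorem 1 is not uniform in $S^*$. The cost of the slips appears when we ask for a guarantee at a given time.

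**Theorem 2.** *There is an absolute constant $C_0$ such that the following holds. Let $\delta\in(0,1)$, $k=\lceil\log(5p^2/\delta)\rceil$ and $t\ge1500k$. With probability at least $1-\delta$, Algorithm 2 gives*
$$\|\hat S-S^*\|_{\max}\le\eta:=C_0\left[\Big(\frac kt\Big)^{1/2}+\Big(\frac{qk}t\Big)^{1/4}\right].$$
*On this event, if the rows of $\Omega^*$ have $\ell_1$ norm at most $b$, then $\|\hat\Omega-\Omega^*\|_{\max}\le2b^2\eta$.*

**Theorem 3.** *There is an absolute constant $C_1$ such that, for all $p\ge17$, $0<\kappa\le1/2$, $b\ge2$ and all partitions of the variables,*
$$\frac1{11}\Big(\frac1{\kappa^2}+\frac q{\kappa^4}\Big)\log p\ \le\ t^*_{1/4}\big(\mathcal U(\kappa,b)\big)\ \le\ C_1b^8\Big(\frac1{\kappa^2}+\frac q{\kappa^4}\Big)\log p.$$
*The upper bound is attained by Algorithm 2 and (5). The lower bound holds already for graphs with at most one edge.*

For fixed $b$, slips therefore cost only a constant factor exactly when $q=O(\kappa^2)$. The models in the lower bound differ by $\kappa$ in $\|\cdot\|_{\max}$, so the order of $\eta$ in Theorem 2 is also optimal for $\delta=1/4$.

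### B. Sharp Threshold for Weak Edges

For $\beta\in[0,1]$, let $\nu_\beta$ be the unique root in $(0,1]$ of
$$2\nu^3-3\nu^2+1=\beta\nu^3. \tag{6}$$

**Theorem 4.** *Let each agent own one variable. Fix $q$ and $\delta\in(0,1)$, and let the integers $N_p\ge1$ satisfy $\log N_p/\log p\to\beta\in[0,1]$. Then*
$$\lim_{p\to\infty}\ \limsup_{\kappa\to0}\ \left|\frac{(1-q)^4\kappa^4}{q\log p}\,t^*_\delta\big(\mathcal W(\kappa,N_p)\big)-\frac{48}{\nu_\beta^3}\right|=0.$$
*The same holds with $\beta=1$ if the bound on the number of edges is replaced by a fixed bound $d\ge1$ on the degree. The threshold is attained by tests that the leaders run on each pair separately.*

The constant is $48$ for a bounded number of edges. For bounded degree, $1/\nu_1=2\cos(2\pi/9)$, so the constant is $384\cos^3(2\pi/9)\approx172.6$. Since it does not depend on $\delta$, the optimal error probability drops from near $1$ to near $0$ at the threshold. To leading order, a central processor that aligns all $p$ records jointly does no better in the worst case than the distributed tests.

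## VI. CONCLUSION

In this paper, we showed that agents can learn a sparse inverse covariance matrix without a common clock, and we determined the number of samples this takes. Theorem 3 gives its order in $p$, $\kappa$ and $q$. Theorem 4 gives the constant when $\kappa\to0$ before $p\to\infty$; we have not proved that these limits can be exchanged. Our estimators use the value of $q$, and we have not optimized the constants in Algorithms 1 and 2.

## APPENDIX

### A. Proof of Theorem 1

We first introduce notation used in all of the proofs. Fix variables $l,m$ with owners $i\ne i'$, and write $\rho=S^*_{lm}$. The set of *matched* pairs is
$$\pi=\{(s,u):\tau_i(s)=\tau_{i'}(u)\}.$$
Let $U_s$ count the samples retained by $i'$ up to and including the instant $\tau_i(s)$, with $U_0=0$. Let $M_s$ indicate that $i'$ retains the sample at that instant. Define the offset $D_s=U_s-s$ and put $G_s=U_s-U_{s-1}-M_s$. Then $\pi=\{(s,s+D_s):M_s=1\}$.

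**Lemma 1.** *The variables $M_1,G_1,M_2,G_2,\ldots$ are independent, with $\mathbb P(M_s=1)=1-q$ and $\mathbb P(G_s\ge j)=(q/(1+q))^j$. The offset is a centered random walk with step variance $2q$. For $0\le\theta\le1/2$,*
$$\mathbb P\Big(\max_{s\le N}|D_s|\ge x\Big)\le2\exp(2qN\theta^2-\theta x). \tag{7}$$

*Proof.* Ignore the instants that both agents miss. At each remaining instant, independently, only $i'$ retains the sample with probability $q(1-q)/(1-q^2)=q/(1+q)$. Otherwise $i$ retains it, and then $i'$ also does with probability $1-q$. This gives the stated laws.

The step $G_s+M_s-1$ has mean $0$ and variance $q(1+q)+q(1-q)=2q$. For $|\theta|\le1/2$, its log moment generating function is
$$\log\frac{1+q(e^{-\theta}-1)}{1-q(e^\theta-1)}\le q(e^\theta+e^{-\theta}-2)+q^2(e^\theta-1)^2\le2q\theta^2.$$
Doob's inequality gives (7). ∎

Identify a set $B\subset[t]^2$ with its indicator matrix. Given the slips, $(y_l,y_m)$ is Gaussian with a covariance matrix $\Sigma$ satisfying $\|\Sigma-I\|\le|\rho|$. By (Q1), with conditional probability at least $1-2e^{-x}$,
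$$\big|C(B)-\rho|B\cap\pi|\big|\le3\sqrt{|B|x}+2\|B\|x. \tag{8}$$
We bound $\|B\|^2$ by the largest row sum times the largest column sum. For a pair with a common owner, (8) holds with $\pi$ equal to the diagonal. The sample covariance then has error at most $3\sqrt{x/t}+2x/t$, which suffices for Theorems 1 and 2.

*Proof of part (a).* Apply (8) to the diagonal with $x=2\log t$. By the Borel–Cantelli lemma, the leaders' estimate is almost surely bounded in absolute value by $t^{-1}\#\{s\le t:D_s=0\}+o(1)$.

A nondegenerate random walk has $\mathbb P(D_s=0)=O(s^{-1/2})$. Hence $\sum_s\mathbf 1\{D_s=0\}/s<\infty$ almost surely, and Kronecker's lemma shows that the estimate tends to $0$. The other agents' values obey a stable linear recursion driven by the leaders' value [1, Sec. V-B], so they also tend to $0$.

*Proof of part (b).* Let $t$ be large. With probability $1-O(t^{-2})$, the slips have the following properties:

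- $|D_s-D_{s'}|<w$ whenever $0\le s,s'\le t$ and $|s-s'|\le4L$.
- Each pilot block contains at least $L/4$ indices with $M_s=1$.
- The working blocks together contain $(1-q)JL+O(\sqrt{t\ell})$ such indices.

The first follows from (7) with $\theta=w/(8L)$, which bounds its failure probability by $2(t+1)e^{-\ell^2/16}$. The others follow from Hoeffding's inequality. Condition on such slips. All blocks lie in $[1,t/2]$, and $|D_s|\le Jw$ on them, so their matched pairs lie in $[t]^2$.

By (8) with $x=5\ell$, with probability $1-O(t^{-2})$ every $c_{j,h}$ is within $O(\ell^{11/2})$ of its mean. If $\rho=0$, the output on this event is $0$.

Suppose $\rho\ne0$. The set $\mathcal H_j=\{\lfloor D_s/w\rfloor:s\in P_j\}$ has at most two elements. The mean of $c_{j,h}$ vanishes for $h\notin\mathcal H_j$, and has absolute value at least $|\rho|\ell^6/8$ for some $h\in\mathcal H_j$. On the same event, the algorithm therefore reaches Step 5, and $h_j$ equals the maximizer $h_j'$ of $|c_{j,h}|$ over $\mathcal H_j$.

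We next show that $(h'_j)$ is independent of the samples used in Step 5. Label each instant by the number of samples that $i'$ has retained up to and including it. Then $y_l(s)$ has label $U_s$, and $y_m(u)$ has label $u$. The $h_j'$ use only labels within $2w$ of some $U_s$ with $s$ in a pilot block. For any choice of $h_j\in\mathcal H_j$, Step 5 uses only labels within $4w$ of some $U_{s'}$ with $s'$ in a working block. Indices in different blocks differ by more than $L$, and $U$ is nondecreasing, so their values of $U$ differ by at least $L-w>8w$. The two families thus use disjoint sets of instants and are independent given the slips. Different working blocks also use disjoint sets of indices $u$.

We may therefore condition on $(h_j')$ and apply (8) to the corresponding set $B$. Its row and column sums are at most $5w$. It contains every matched pair of the working blocks, since $|D_s-h_j'w|\le2w$ on $P_j'$. With $x=2\ell$, we obtain
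$$C(B)=\rho(1-q)JL+O(\sqrt{tw\ell}).$$
The error is thus $O(t^{-1/2}\ell^{5/2})$ with probability $1-O(t^{-2})$. The Borel–Cantelli lemma completes the proof. ∎

### B. Proof of Theorem 2

Since $t\ge1500k$, we have $L\ge500$ and $w\le\sqrt L\le L/22$. Put $\bar w=\sqrt{Lw}$, so that $\bar w\le L/4$. Every band included in $B_\gamma$ has $r_jw\le\bar w$.

**Lemma 2.** *There are at most $e^{40k}$ corridors. Each satisfies $B_\gamma\subset[t]^2$, $|B_\gamma|\le66k\bar w^2$ and $\|B_\gamma\|\le5\bar w$.*

*Proof.* There are at most $2^{22k}$ choices of $(r_j)$. Given these and $v_{j-1}$, there are at most $2r_j+1\le3^{r_j}$ choices of $v_j$. The total is at most $6^{22k}\le e^{40k}$.

A pair $(s,u)\in B_\gamma$ has $kL<s\le2kL$ and $|u-s|\le22kw\le kL$, so it lies in $[t]^2$. Also, $|B_\gamma|\le L\sum_j3r_jw\le66k\bar w^2$.

Each included band has row and column sums at most $3\bar w$, and different bands use different rows. An included band $j$ uses columns in $(v_{j-1}-\bar w,\ v_{j-1}+L+\bar w]$ and has $v_j-v_{j-1}\ge L-\bar w$. If $j<j'<j''$ are included, monotonicity gives
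$$v_{j''-1}-v_{j-1}\ge2L-2\bar w\ge L+2\bar w.$$
Thus bands $j$ and $j''$ share no column, and each column meets at most two bands. Hence $\|B_\gamma\|^2\le18\bar w^2$. ∎

**Lemma 3.** *With probability at least $1-e^{-k}$, the $2k$ bands of some corridor contain all matched pairs with $s\le2kL$.*

*Proof.* Set
$$R_j=\max_{1\le i\le L}|D_{(j-1)L+i}-D_{(j-1)L}|,\qquad v_j=w\lfloor U_{jL}/w\rfloor,\qquad r_j=\lceil R_j/w\rceil+1.$$
The $v_j$ are nondecreasing. Both $|v_j-v_{j-1}-L|$ and $|U_{(j-1)L+i}-v_{j-1}-i|$ are at most $R_j+w\le r_jw$. It remains to bound $\sum_jr_j\le4k+\sum_jR_j/w$.

By (7) with $\theta=1/(2w)$, we have $\mathbb P(R_j\ge xw)\le4e^{-x/2}$, and hence $\mathbb Ee^{R_j/(4w)}\le5$. The $R_j$ are independent, so
$$\mathbb P\Big(\sum_jR_j/w>18k\Big)\le5^{2k}e^{-9k/2}\le e^{-k}.\qquad∎$$

*Proof of Theorem 2.* Put $\varepsilon=600k\bar w$ and $N=\sum_{kL<s\le2kL}M_s$. We use (8) with $x=41k$, Lemmas 2 and 3, and Hoeffding's inequality. With probability at least $1-5e^{-k}$, the corridor $\gamma_0$ of Lemma 3 exists, $|N-(1-q)kL|\le k\sqrt L\le\varepsilon$, and
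$$\big|C(B_\gamma)-\rho|B_\gamma\cap\pi|\big|\le\varepsilon\quad\text{for all }\gamma.$$

At most $22k\sqrt{w/L}$ bands of $\gamma_0$ are excluded for being too wide, and each contains at most $L$ matched pairs. Hence $|B_{\gamma_0}\cap\pi|\ge N-\varepsilon$. By symmetry, assume $\rho\ge0$. Then
$$-\varepsilon\le C(B_\gamma)\le\rho N+\varepsilon\quad\text{for all }\gamma,\qquad C(B_{\gamma_0})\ge\rho N-2\varepsilon.$$
If the selected sum is nonnegative, it is within $2\varepsilon$ of $\rho N$. If it is negative, its absolute value is at most $\varepsilon$. This forces $\rho N\le3\varepsilon$, so the sum is within $4\varepsilon$ of $\rho N$. In both cases,
$$|\hat S_{lm}-\rho|\le\frac{5\varepsilon}{(1-q)kL}\le6000\sqrt{w/L}.$$
Since $w\le1+\sqrt{qL}$ and $L\ge t/(4k)$, a union bound over pairs proves the first claim.

The second claim follows by the argument of [2]. The $m$-th column $\omega_m^*$ of $\Omega^*$ is feasible in (5), so $\|\hat\omega_m\|_1\le b$. Therefore $\|S^*\hat\omega_m-e_m\|_\infty\le2b\eta$. The entries of $\hat\omega_m-\omega^*_m=\Omega^*(S^*\hat\omega_m-e_m)$ are thus at most $2b^2\eta$ in absolute value. ∎

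### C. Proof of Theorem 3

For $l,m$ with different owners, let $S^{lm}=I+\kappa(e_le_m^T+e_me_l^T)$. This model has one edge, of strength $\kappa$, and belongs to $\mathcal U(\kappa,2)$. Let $\mathbb P_0$ be the law of the records when $S^*=I$. The likelihood ratio of $S^{lm}$ with respect to $\mathbb P_0$ is
$$\mathcal L_{lm}=\mathbb E_\pi\prod_{(s,u)\in\pi\cap[t]^2}\phi\big(y_l(s),y_m(u)\big),$$
where $\phi$ is the density of a standard normal pair with correlation $\kappa$ relative to an independent pair. Integrating $\phi$ in either argument against $\mathcal N(0,1)$ gives $1$. Its second moment is $1+z$, where $z=\kappa^2/(1-\kappa^2)$.

As in [9], we reduce the second moment of the likelihood ratio to the intersections of two paths. Put $a_s=\sum_u\mathbb P((s,u)\in\pi)^2$.

**Lemma 4.** *We have*
$$\mathbb E_0\mathcal L_{lm}^2\le\sum_{j\ge0}z^j\sum_{s_1+\cdots+s_j\le t}a_{s_1}\cdots a_{s_j}, \tag{9}$$
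*where all $s_i\ge1$. Moreover, for $0<x<1$,*
$$\mathcal A(x):=\sum_{s\ge1}a_sx^s=\frac{(1-q)^2x}{\sqrt{(1-x)\big(1-x+4q(1+q+(1-q)x)\big)}}. \tag{10}$$

*Proof.* Let $\pi'$ be an independent copy of $\pi$, and view both as increasing bipartite matchings. Their union has no cycles other than doubled edges. To see this, take the smallest left vertex $s$ of a longer cycle. Suppose without loss of generality that its partners in $\pi$ and $\pi'$ are $u<u'$. Then the $\pi'$-partner of $u$ lies on the cycle and is smaller than $s$, a contradiction.

Each path in the union integrates to $1$, starting from an endpoint, and each doubled edge contributes $1+z$. Hence
$$\mathbb E_0\mathcal L_{lm}^2=\mathbb E(1+z)^{|\pi\cap\pi'\cap[t]^2|}.$$
Expand the power as a sum over subsets of the intersection. By Lemma 1, the probability that $\pi$ contains a given increasing sequence of pairs factors over its increments. Dropping the restriction $u\le t$ gives (9).

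Next, $\mathbb P((s,u)\in\pi)=(1-q)\,\mathbb P(U_{s-1}+G_s=u-1)$. Parseval's identity gives
$$a_s=\frac{(1-q)^2}{2\pi}\int_{-\pi}^{\pi}\frac{\big(1-2q(1-q)(1-\cos\theta)\big)^{s-1}}{\big(1+2q(1+q)(1-\cos\theta)\big)^s}\,d\theta.$$
Sum the geometric series. Since the mean of $(A+B(1-\cos\theta))^{-1}$ over a period is $(A(A+2B))^{-1/2}$, we obtain (10). ∎

*Proof of Theorem 3.* For the upper bound, choose $t$ so that $2b^2\eta<\kappa/2$ in Theorem 2. Unit variances imply $\Omega^*_{ll}\ge1$, so $|\Omega^*_{lm}|\ge\kappa$ on every edge. Thresholding $|\hat\Omega_{lm}|$ at $\kappa/2$ recovers $\mathcal E$.

For the lower bound, (10) gives $\mathcal A(e^{-h})\le\min\{1/h,(4qh)^{-1/2}\}$. Take $h=\min\{2z,z^2/q\}$, so that $z\mathcal A(e^{-h})\le1/2$. By (9),
$$\mathbb E_0\mathcal L_{lm}^2\le e^{ht}\sum_{j\ge0}\big(z\mathcal A(e^{-h})\big)^j\le2e^{ht}.$$
Since $z\le4\kappa^2/3$, we have $h\le\frac{16}3(\kappa^{-2}+q\kappa^{-4})^{-1}$. If $t$ is at most the claimed lower bound, it follows that $\mathbb E_0\mathcal L_{lm}^2\le2\sqrt p$.

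At least $p-1\ge p/2$ pairs have different owners. Their likelihood ratios are uncorrelated under $\mathbb P_0$: given two distinct pairs, integrate first over a record that belongs to only one of them. The average of these ratios therefore has variance at most $4/\sqrt p$. Hence the uniform mixture of the models $S^{lm}$ is within total variation distance $p^{-1/4}<1/2$ of $\mathbb P_0$. Every estimator thus errs with probability greater than $1/4$ under $I$ or under some $S^{lm}$. ∎

### D. Proof of Theorem 4

We first fix $p$ and $T>0$ and let $\kappa\to0$, with
$$\Lambda=\frac{2q}{(1-q)^4\kappa^4},\qquad H=\sqrt{2q\Lambda},\qquad t=\lfloor T\Lambda\rfloor.$$
Note that $\sqrt{\Lambda H}=\kappa(1-q)\Lambda$. A *step function* is a finite linear combination of indicators of bounded rectangles whose closures lie in $[0,T)\times\mathbb R$. For a step function $f$, define
$$\xi^\kappa_{lm}(f)=\frac1{\sqrt{\Lambda H}}\sum_{s,u\in[t]}f\Big(\frac s\Lambda,\frac{u-s}H\Big)y_l(s)y_m(u).$$

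**Lemma 5.** *In the sense of finite-dimensional distributions:*

*(a) If $S^*_{lm}/\kappa\to\alpha$, then $\xi^\kappa_{lm}$ converges to $\xi+\alpha\mu$.*

*(b) Under $\mathbb P_0$, the fields $\xi^\kappa_{lm}$, $l<m$, converge jointly to independent white noises.*

*Proof.* By linearity, it suffices to consider one step function per pair. The coefficient matrix $F$ of $\xi^\kappa_{lm}(f)$ satisfies $\|F\|_F^2\to\|f\|_2^2$. Its absolute row and column sums are $O(\sqrt{H/\Lambda})$, so $\|F\|\to0$.

Given the slips, the covariance of $(y_l,y_m)$ is within $O(\kappa)$ of $I$ in spectral norm. By (Q2), the conditionally centered form converges to $\mathcal N(0,\|f\|_2^2)$ along every sequence of slip realizations. It is therefore asymptotically independent of the conditional mean, which for small $\kappa$ equals
$$\frac{S^*_{lm}}\kappa\cdot\frac1{(1-q)\Lambda}\sum_{s\le t}M_s\,f\Big(\frac s\Lambda,\frac{D_s}H\Big).$$
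By Donsker's theorem and the law of large numbers, the processes $D_{\lfloor\Lambda r\rfloor}/H$ and $\sum_{s\le\Lambda r}M_s/((1-q)\Lambda)$ converge jointly in law to $W_r$ and $r$, in the uniform norm on $[0,T]$. Almost surely, $\mu$ gives no mass to the boundary of a fixed rectangle. The conditional mean therefore converges in law to $\alpha\mu(f)$, which proves (a).

For (b), the sum $\sum_{l<m}\xi^\kappa_{lm}(f_{lm})$ is a centered quadratic form in independent standard normals, with separate off-diagonal blocks for the different pairs. Its spectral norm tends to $0$ and its variance tends to $\sum_{l<m}\|f_{lm}\|_2^2$. Apply (Q2). ∎

The next lemma shows that, in the limit, these fields determine the likelihood ratios.

**Lemma 6.** *Under $\mathbb P_0$, the ratios $\mathcal L_{lm}$, $l<m$, converge jointly in law to independent copies of $Z_T$. Under $S^{lm}$, the law of $\mathcal L_{lm}$ converges to $x\,\mathbb P(Z_T\in dx)$.*

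*Proof.* The right side of (9) is the mass of $[0,T]$ under the measure $\sum_jz^j\big(\sum_sa_s\delta_{s/\Lambda}\big)^{*j}$. By (10), $z\mathcal A(e^{-h/\Lambda})\to1/(2\sqrt h)$. For $h>1/4$, the Laplace transform of this measure therefore converges to $\sum_j(2\sqrt h)^{-j}$. The function $(4\pi r)^{-1/2}$ has Laplace transform $1/(2\sqrt h)$. The extended continuity theorem [18, Sec. XIII.1] and (2) now give
$$\limsup_{\kappa\to0}\mathbb E_0\mathcal L_{lm}^2\le\mathbb EZ_T^2. \tag{11}$$
In particular, the ratios are uniformly integrable.

Evaluate the fields on the countably many admissible rectangles with rational corners. The collection $(\mathcal L_{lm},\xi^\kappa_{lm})_{l<m}$ is then tight under $\mathbb P_0$. Take any subsequential limit, and let $(\mathcal L,\xi)$ be its component for one pair. For each step function $f$ built from these rectangles, uniform integrability, Lemma 5(a) with $\alpha=1$, and (3) give
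$$\mathbb E\big[\mathcal Le^{\mathrm i\xi(f)}\big]=\lim\mathbb E_{S^{lm}}e^{\mathrm i\xi^\kappa_{lm}(f)}=\mathbb E\big[Z_Te^{\mathrm i\xi(f)}\big],$$
where $Z_T$ is built from this $\xi$. Hence $\mathbb E[\mathcal L\mid\xi]=Z_T$. By Fatou's lemma and (11),
$$\mathbb E(\mathcal L-Z_T)^2=\mathbb E\mathcal L^2-\mathbb EZ_T^2\le0.$$
Thus $\mathcal L=Z_T$ almost surely. Independence across pairs follows from Lemma 5(b). The last claim follows by a change of measure and uniform integrability. ∎

We now set $T=c\log p$. Since samples can be discarded, the optimal worst-case error probability is nonincreasing in $t$. It therefore suffices to show that, as $\kappa\to0$ and then $p\to\infty$, this error tends to $0$ if $c>24/\nu_\beta^3$ and to $1$ if $0<c<24/\nu_\beta^3$.

*Upper bound.* Let $c>24/\nu_\beta^3$. Choose $\nu\in(0,1)$ such that
$$c\,\frac{\nu-\nu^3}{24}>2(1-\nu)+\beta\nu. \tag{12}$$
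For $\beta>0$, we can take $\nu=\nu_\beta$, because (6) makes the right side equal to $(\nu-\nu^3)/\nu^3$. For $\beta=0$, any $\nu$ close enough to $1$ works.

For disjoint admissible rectangles $R_1,\ldots,R_J$ with areas $|R_j|$, define
$$\Psi(x)=\mathbb E\exp\sum_{j=1}^J\frac{x_j\mu(R_j)-\mu(R_j)^2/2}{|R_j|},\qquad x\in\mathbb R^J.$$
This function is continuous and nondecreasing in each coordinate. We apply it to a field through the field's values on the $R_j$. It is the density of the law of $(\xi(R_j)+\mu(R_j))_j$ with respect to that of $(\xi(R_j))_j$, so
$$\Psi(\xi)=\mathbb E[Z_T\mid\xi(R_1),\ldots,\xi(R_J)].$$
Along finer partitions of growing windows, this martingale converges to $Z_T$ in $L^1$. Fix the rectangles so that $\mathbb E\Psi(\xi)^\nu\le2\mathbb EZ_T^\nu$.

Put $\vartheta=p^2/N_p$. The leaders of $(l,m)$ declare an edge when
$$\max\{\Psi(\xi^\kappa_{lm}),\Psi(-\xi^\kappa_{lm})\}>\vartheta.$$

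Consider any sequence of models in $\mathcal W(\kappa,N_p)$ with $\kappa\to0$. Write $\Omega^*=V(I-P)V$, where $V$ is positive diagonal and $P$ is the matrix of partial correlations with zero diagonal. Since $p$ is fixed, $(I-P)^{-1}=I+P+O(\kappa^2)$. Unit variances give $V=I+O(\kappa^2)$, so $S^*=I+P+O(\kappa^2)$. Passing to a subsequence, the graph is constant and $S^*_{lm}/\kappa\to\alpha_{lm}$, with $\alpha_{lm}=0$ on non-edges and $|\alpha_{lm}|\ge1$ on edges.

By Lemma 5(a), the limit superior of the error probability on a non-edge is at most
$$2\,\mathbb P(\Psi(\xi)\ge\vartheta)\le2\vartheta^{-\nu}\,\mathbb E\Psi(\xi)^\nu.$$
On an edge, the symmetry of $\xi$ and the monotonicity of $\Psi$ bound it by
$$\mathbb P(\Psi(\xi+\mu)\le\vartheta)=\mathbb E[\Psi(\xi);\,\Psi(\xi)\le\vartheta]\le\vartheta^{1-\nu}\,\mathbb E\Psi(\xi)^\nu.$$
Sum over at most $p^2/2$ non-edges and $N_p$ edges. By (4), the limit superior of the worst-case error as $\kappa\to0$ is at most
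$$4p^{2(1-\nu)}N_p^\nu\,\mathbb EZ_T^\nu=p^{\,2(1-\nu)+\beta\nu+c\psi(\nu)+o(1)}.$$
This tends to $0$ as $p\to\infty$, by (12).

*Lower bound.* Let $0<c<24/\nu_\beta^3$ and $N'=\min\{N_p,\lfloor p/4\rfloor\}$. Choose a matching $\mathcal M$ with $N'$ edges uniformly at random. Give its pairs correlation $\kappa$, and all other pairs correlation $0$. Different edges of $\mathcal M$ involve different agents, so the likelihood ratio is $\prod_{(l,m)\in\mathcal M}\mathcal L_{lm}$.

The estimator with the least average error maximizes this product. For any $\vartheta>0$, it fails if some edge of $\mathcal M$ has $\mathcal L_{lm}<\vartheta$ and some pair of uncovered variables has $\mathcal L_{lm}>\vartheta$, since exchanging the two increases the product. Given $\mathcal M$, these events are independent. For $p\ge10$, there are at least $p^2/10$ uncovered pairs. By Lemma 6, the limit inferior of the error as $\kappa\to0$ is at least
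$$\Big(1-\big(1-\mathbb E[Z_T;Z_T<\vartheta]\big)^{N'}\Big)\Big(1-\big(1-\mathbb P(Z_T>\vartheta)\big)^{p^2/10}\Big). \tag{13}$$

We estimate the two tails by exponential tilting. For $\nu>0$, let $\mathbb Q_\nu$ have density $Z_T^\nu/\mathbb EZ_T^\nu$. Markov's inequality and (4) at exponents near $\nu$ show that $T^{-1}\log Z_T\to\psi'(\nu)$ in $\mathbb Q_\nu$-probability. Since $\nu\psi'(\nu)-\psi(\nu)=\nu^3/12$, for every $\epsilon>0$ we have
$$\mathbb P\big(|T^{-1}\log Z_T-\psi'(\nu)|<\epsilon\big)\ge e^{-T(\nu^3/12+\nu\epsilon+o(1))}.$$
Put $\vartheta=e^{T\psi'(\nu)}$. The function $\psi'$ is continuous and strictly increasing on $(0,\infty)$. Applying the last bound at exponents just above and just below $\nu$ gives
$$\mathbb P(Z_T>\vartheta)\ge e^{-T(\nu^3/12+o(1))},\qquad\mathbb E[Z_T;Z_T<\vartheta]\ge e^{-T((2\nu^3-3\nu^2+1)/24+o(1))}.$$

If $\beta>0$, take $\nu=\nu_\beta$ and put $\zeta=1-c\nu^3/24>0$. By (6),
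$$p^2\,\mathbb P(Z_T>\vartheta)\ge p^{2\zeta-o(1)},\qquad N'\,\mathbb E[Z_T;Z_T<\vartheta]\ge p^{\beta\zeta-o(1)}.$$
Both diverge, so (13) tends to $1$.

If $\beta=0$, take $\nu>1$ with $c\nu^3<24$. Then $p^2\,\mathbb P(Z_T>\vartheta)\to\infty$ as before. Moreover, $\mathbb E[Z_T;Z_T<\vartheta]=\mathbb Q_1(Z_T<\vartheta)\to1$, because $\psi'(\nu)>\psi'(1)$. Again (13) tends to $1$.

Finally, the class with degree at most $d$ is contained in $\mathcal W(\kappa,dp)$ and contains all the matching models used above. Both bounds therefore apply to it with $\beta=1$. ∎
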